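# Estimating fractionally integrated models with an arbitrary unobserved past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well an ARFIMA($p_1,d,p_2$) model can be estimated from $N\ge1$ series of length $T$ when the levels are unknown and the infinite pre-sample is arbitrary, apart from a polynomial growth bound. The memory parameter may be any real number. We combine a finite filter with the modified conditional sum-of-squares objective. The resulting estimator has the limiting distribution and second-order bias that conditional sum-of-squares has with known levels and a zero past. This holds for a single series and for panels with $\log N=o(T)$. In wider panels, no estimator attains that limiting distribution uniformly. We also show that the minimax rate for $d$ is $(NT)^{-1/2}+(2+\sqrt3)^{-4T+o(T)}$, where the second term is the maximal width of the identified set. Root-$NT$ estimation therefore breaks down at $\log N=8\log(2+\sqrt3)\,T$.

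## 1 Introduction

Every observation of a fractionally integrated process depends on infinitely many values that precede the sample. Estimation theory usually fixes these values by convention. The type-II model sets them to zero, and the type-I model draws them from the stationary distribution of the suitably differenced process; see Robinson (2005) and Hualde and Nielsen (2023). For the type-II model, Hualde and Robinson (2011) proved that the conditional sum-of-squares (CSS) estimator is consistent and asymptotically normal for every real $d$, and Hualde and Nielsen (2020) added deterministic terms. Johansen and Nielsen (2010, 2012) admit bounded initial values, under further restrictions on the memory parameters or on the remote past.

The convention has consequences. Johansen and Nielsen (2016) show that even finitely many unobserved values create a bias of order $T^{-1}$. Kılınç and Massmann (2026) construct a modified CSS (MCSS) estimator that removes the bias due to an unknown level, and they show that the pre-sample bias survives their modification. They leave its removal open, together with the extension to panels. The two questions are linked, since pooling reduces the standard error to order $(NT)^{-1/2}$ but does not reduce this bias.

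This paper determines what can be achieved without any convention. For an autoregression, one conditions on the first few observations. For a fractional process, the past can move the sample in every direction of $\mathbb R^T$, so no linear transformation removes it exactly. However, it can move the sample only exponentially little in most directions. We find these directions, determine the exact exponent, and apply the MCSS principle to them.

Our contributions are threefold. First, we give an explicit estimator that is asymptotically efficient and free of both the unknown-level bias and the pre-sample bias. It covers every real $d$, including $d=1/2$, every past of polynomial growth, and every $N$ with $\log N=o(T)$. To our knowledge this is new even for $N=1$. Secondly, we find the minimax rate for all $(N,T)$. The memory parameter fails to be identified for every fixed $T$, but each further period shrinks the identified set by a factor that is asymptotically $(2+\sqrt3)^4\approx194$ on average. Thirdly, we prove that $\log N=o(T)$ is necessary for efficiency, whatever the estimator.

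Section 2 presents the model, the estimator and the results. Section 3 concludes. All proofs are in the appendix.

## 2 The filtered MCSS estimator

### 2.1 The model

For $i=1,\dots,N$ and $t=1,\dots,T$, let
$$\Delta^{d}(x_{it}-\mu_i)=u_{it},\qquad \beta(L;\varphi)u_{it}=\alpha(L;\varphi)\epsilon_{it}.\tag{1}$$
The operator $\Delta^{d}=\sum_{j\ge0}\pi_j(-d)L^j$ is not truncated. The polynomials $\beta$ and $\alpha$ have orders $p_1$ and $p_2$ and constant term one, and $\varphi$ collects their $p=p_1+p_2$ other coefficients. Put $\vartheta=(d,\varphi')'$, with true value $\vartheta_0$, and define
$$\psi(z;\vartheta)=(1-z)^{-d}\frac{\alpha(z;\varphi)}{\beta(z;\varphi)},\qquad b(\lambda)=\partial_\vartheta\log|\psi(e^{i\lambda};\vartheta_0)|^2,\qquad A=\frac1{4\pi}\int_{-\pi}^{\pi}bb'\,d\lambda.$$

**Assumption 2.1.** The $\epsilon_{it}$, $t\ge1$, are IID over $i$ and $t$, with mean zero, variance $\sigma^2>0$ and $E\epsilon_{it}^4\le K\sigma^4$, where $K\ge3$ is fixed.

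**Assumption 2.2.** The parameter space is $\Theta=[\nabla_1,\nabla_2]\times\Phi$, with $\Phi$ compact and convex, and $\alpha\beta\ne0$ for $|z|\le1$ and $\varphi\in\Phi$. The true value lies in a compact set $\Theta_0\subset\operatorname{int}\Theta$ with non-empty interior. For each $\vartheta_0\in\Theta_0$, $A$ is nonsingular and no other $\varphi\in\Phi$ gives the same ratio $\alpha/\beta$ as $\varphi_0$.

**Assumption 2.3.** The pre-sample values $x_{is}-\mu_i$, $u_{is}$, $\epsilon_{is}$, $s\le0$, are jointly independent of the in-sample innovations. The series
$$\eta_{it}=\sum_{l\ge0}\pi_{t+l}(-d_0)(x_{i,-l}-\mu_i),\qquad 1\le t\le T,$$
converge in probability. Let $M_i$ be the smallest number such that all these pre-sample values, and the $\eta_{is}$, are at most $\sigma M_i(1+|s|)^a$ in absolute value. Then $N^{-1}\sum_iEM_i^2\le M^2$. Here $a\ge\max(|\nabla_1|,|\nabla_2|)$ and $M\ge1$ are arbitrary constants.

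We call a model *admissible* if it satisfies these assumptions. The levels $\mu_i$ are unrestricted. The pasts need not obey (1), and they may be deterministic, heterogeneous or dependent across units. For suitable $a$ and $M$, Assumption 2.3 covers the type-II model, the invertible type-I model, every bounded past if $d_0>0$, and both initialisation schemes of Kılınç and Massmann (2026).

Let $\Psi(\vartheta)$ be the $T\times T$ lower triangular Toeplitz matrix of the Taylor coefficients of $\psi$, and let $\Psi_0=\Psi(\vartheta_0)$. By linearity,
$$x_i=\mu_i\iota+\Psi_0\epsilon_i+h_i,\tag{2}$$
where $\iota$ is a vector of ones and $h_i$ is the response to the past. The *oracle* is the CSS estimator in the model with $\mu_i=0$ and $h_i=0$. It minimises $\sum_i\|\Psi(\vartheta)^{-1}\Psi_0\epsilon_i\|^2$, and its asymptotic variance $A^{-1}$ is the Gaussian efficiency bound.

### 2.2 The estimator

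Let $q(z)=\sum_jq_jz^j$ be a real polynomial of degree $m<T$ with $q(1)=0$, and put $n=T-m$. Define the $n\times T$ matrix $Q$ by $(Qx)_t=\sum_jq_jx_{t+j}$, and let $\Sigma(\vartheta)=Q\Psi(\vartheta)\Psi(\vartheta)'Q'$. The *filtered MCSS estimator* is
$$\hat\vartheta_q=\operatorname*{argmin}_{\vartheta\in\Theta}\ \{\det\Sigma(\vartheta)\}^{1/n}\sum_{i=1}^N(Qx_i)'\Sigma(\vartheta)^{-1}Qx_i.\tag{3}$$
It does not depend on the levels. If $q(z)=z-1$, the quadratic form equals $\min_\mu\|\Psi^{-1}(x_i-\mu\iota)\|^2$ and the determinant equals $\|\Psi^{-1}\iota\|^2$. For $N=1$, this choice therefore gives the estimator of Kılınç and Massmann (2026).

To remove the past as well, we choose an integer $\ell$ and use
$$q(z)=\Big\{(z-1)\prod_{j=0}^{j_0}\big(z-1+2^{-j}\big)\Big\}^{\ell},\qquad j_0=\lceil\log_2(2T/\ell)\rceil.\tag{4}$$
This amounts to repeated quasi-differencing with coefficients $0,\frac12,\frac34,\dots,1$. The filter involves no unknown quantity.

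### 2.3 Efficiency and asymptotic bias

As in Johansen and Nielsen (2016) and Kılınç and Massmann (2026), bias means the expectation of the second-order stochastic expansion. Let $s$ and $H$ be the gradient and Hessian of the objective in (3) at $\vartheta_0$, computed with all $h_i=0$. Let $J=EH$, and let $J^{(3)}$ be the corresponding expected array of third derivatives. Define
$$Y=-J^{-1}s+J^{-1}(H-J)J^{-1}s-\tfrac12J^{-1}J^{(3)}[J^{-1}s,J^{-1}s].$$
Let $Y^\circ$ be the same expression for the oracle. Neither depends on the levels or the past.

**Theorem 2.1.** *Let $T\to\infty$, with $N\ge1$ and $M$ allowed to depend on $T$. Use the filter (4) with $\ell/T\to0$ and $\ell/\log(NTM)\to\infty$. Then, along every sequence of admissible models:*

*(i) $\sqrt{NT}\,A^{1/2}(\hat\vartheta_q-\vartheta_0)\xrightarrow{D}N(0,I_{p+1})$;*

*(ii) $\hat\vartheta_q-\vartheta_0=Y+o_P((NT)^{-1})$ and $EY=EY^\circ+o((NT)^{-1})$.*

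A suitable $\ell$ exists whenever $\log(NM)=o(T)$. For $N=1$, $EY^\circ$ is, up to $o(T^{-1})$, the intrinsic bias computed by Kılınç and Massmann (2026, Theorem 2.3). Their unknown-level and misspecification biases are thus both eliminated. In particular, one estimator has the same second-order expansion under the type-I and type-II conventions.

### 2.4 The limits of estimation

From now on $M$ is fixed. Define the minimax precision
$$r_{N,T}=\inf\big\{r:\ \text{some estimator }\tilde d\text{ has }P(|\tilde d-d_0|\le r)\ge0.9\text{ in every admissible model}\big\}.$$
Let $D_T$ be the supremum of $|d-d'|$ over pairs of admissible single-series models that give the same law of $(x_1,\dots,x_T)$. This is the maximal width of the identified set in an infinite IID cross-section. Put
$$\rho=(2+\sqrt3)^2.$$

**Theorem 2.2.** *Let $1<\rho_1<\rho<\rho_2$. There are $c,C>0$ such that, for all $N\ge1$ and $T\ge2$,*
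$$c\big\{(NT)^{-1/2}+\rho_2^{-2T}\big\}\le r_{N,T}\le C\big\{(NT)^{-1/2}+\rho_1^{-2T}\big\}$$
*and $c\rho_2^{-2T}\le D_T\le C\rho_1^{-2T}$. In particular, $D_T>0$ and $D_T^{1/T}\to(2+\sqrt3)^{-4}$.*

The upper bound is attained by a fixed number of applications of (3), with filters built from orthogonal polynomials. The lower bound uses only Gaussian pasts that are IID across units and decay geometrically into the remote past. Restricting attention to such pasts would therefore not change the exponent.

Efficiency is lost long before the rate is.

**Theorem 2.3.** *Let $T\to\infty$ with $\liminf T^{-1}\log N>0$, and let $\vartheta_0\in\operatorname{int}\Theta_0$ with $d_0\notin\mathbb Z$. There is $c>0$ with the following property. If an estimator satisfies $\sqrt{NT}(\tilde d-d_T)\xrightarrow{D}N(0,V)$ along every sequence of admissible models with true values $\vartheta_T\to\vartheta_0$, then $V\ge(1+c)(A^{-1})_{11}$.*

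The theorems give three regimes, with $\tau^*=8\log(2+\sqrt3)\approx10.54$.

| $\lim T^{-1}\log N$ | Best uniform performance for $d$ |
|---|---|
| $0$ | oracle variance and oracle bias |
| in $(0,\tau^*)$ | rate $(NT)^{-1/2}$, but not the oracle variance |
| above $\tau^*$ | error $(2+\sqrt3)^{-4T+o(T)}$, however large $N$ is |

### 2.5 Relationship with other work

The objective (3) is a likelihood of error contrasts in the sense of Patterson and Thompson (1971). Robinson and Velasco (2015) use its first-difference version for type-II panels with fixed effects. Partial identification under unrestricted initial conditions was studied for dynamic discrete choice by Honoré and Tamer (2006).

The past enters (1) through a Hankel matrix of moments. The low numerical rank of such matrices is known (Beckermann and Townsend, 2017), and geometrically spaced zeros as in (4) go back to Newman (1964). The smallest eigenvalue of a square moment matrix on $[0,1]$ decays roughly like $(1+\sqrt2)^{-4T}$ (Widom and Wilf, 1966). Our matrix has $T$ rows and infinitely many columns, which leads to the different constant $\rho$. To obtain it we use orthogonality with respect to a varying weight, a device from rational approximation (Gonchar and López Lagomasino, 1978). Our consistency proof splits matrices into parts of small rank and small norm, as in Tyrtyshnikov (1996).

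## 3 Discussion and outlook

An assumption on how the process was started is not needed for efficient estimation of an ARFIMA model, or for removing the pre-sample bias. Such an assumption starts to matter for first-order precision only when the number of series is exponential in their length.

Several questions remain. First, we have not determined the efficiency bound in the middle regime, or the subexponential factor in Theorem 2.2. Secondly, the results are asymptotic and we report no numerical evidence. For one series, (4) discards slightly more than order $\log^2T$ observations, with constants that we have not optimised, so short samples will need shorter filters. Thirdly, our treatment of the past uses the ARMA form of the short-run dynamics.

## A Appendix

Appendix A.1 derives the constant $\rho$. Appendix A.2 bounds the effect of the past from above and below. Appendix A.3 analyses (3) for a general filter, and Appendix A.4 proves the theorems.

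By scale invariance we take $\sigma=1$. Positive constants $c,C$ may depend on auxiliary constants such as $\varepsilon$ and $k$, but not on $N$, $T$ or the model. A vector $v\in\mathbb R^T$ is identified with the polynomial $\sum_tv_tz^{t-1}$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The matrices $\Psi(\vartheta)^{\pm1}$ and their derivatives of any fixed order have norm at most $T^C$.

Fix an integer $k\ge3a+4$ and put $w_d(r)=r^{k+d}(1-r)^{k-d}$ for $|d|\le a$. Integrals without limits are over $r\in[0,1]$. The Beta integral gives
$$\pi_j(\delta)=\frac{\sin\pi\delta}{\pi}\int r^{j+\delta-1}(1-r)^{-\delta},\qquad\delta<1,\quad j+\delta>0.\tag{A.1}$$

### A.1 Preliminary results

**Lemma A.1.** *Order the roots of $\zeta(\zeta+3)^2=z(3\zeta+1)^2$ so that $|\zeta_0|\ge|\zeta_1|\ge|\zeta_2|$. Put $\gamma=1/(\zeta_0\zeta_1)$ and $P_\nu=\zeta_0^\nu+\zeta_1^\nu+\zeta_2^\nu$, $\nu\ge1$.*

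*(i) $|\zeta_0|$ is continuous and at least 1 on $\mathbb C$. The root $\zeta_0$ is analytic off $[0,1]$, with $\zeta_0\sim9z$ at infinity. On $[0,1]$, $|\zeta_0|\le3$. On the unit circle, $|\zeta_0|\le|\zeta_0(-1)|=\rho$.*

*(ii) $\gamma$ is analytic in the open unit disc, and continuous and zero-free on its closure. On $[0,1]$, $\gamma=|\zeta_0|^{-2}$. On the unit circle, $|\gamma|=|\zeta_0|^{-1}$.*

*(iii) $P_\nu$ is a real polynomial of degree $\nu$ with leading coefficient $9^\nu$ and $\nu$ simple zeros in $(0,1)$. Everywhere $|P_\nu|\le3|\zeta_0|^\nu$, and on the unit circle $|P_\nu|\ge\frac35|\zeta_0|^\nu$.*

*Proof.* At $z=1$ all three roots equal 1. Any other $z$ can be written as $-\tan^2\omega$ with $0\le\operatorname{Re}\omega\le\pi/2$. By the triple angle formula, the roots are
$$\zeta_0=-\tan^2\frac{\pi+\omega}3,\qquad\zeta_1=-\tan^2\frac{\pi-\omega}3,\qquad\zeta_2=-\tan^2\frac\omega3.$$
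They are correctly ordered, because
$$|\tan(x+iy)|^2=\frac{\cosh2y-\cos2x}{\cosh2y+\cos2x}\tag{A.2}$$
is strictly increasing in $x\in[0,\pi/2]$. Since (A.2) equals 1 at $x=\pi/4$, we also have $|\zeta_0|\ge1\ge|\zeta_2|$.

The equality $|\zeta_0|=|\zeta_1|$ requires $\operatorname{Re}\omega=0$, that is $z\in[0,1)$, and then $\zeta_1=\bar\zeta_0$. The equality $|\zeta_1|=|\zeta_2|$ requires $\operatorname{Re}\omega=\pi/2$, that is $z>1$. Hence $\zeta_0$ is analytic off $[0,1]$, while $\zeta_2$ is analytic off $[1,\infty)$ and continuous at 1. The product $\zeta_0\zeta_1$ is nonzero and, by Vieta's formulae, a polynomial in $z$ and $\zeta_2$. On the unit circle $\operatorname{Re}\omega=\pi/4$, so $|\zeta_1|=1$. This proves (ii).

The two upper bounds in (i) follow from (A.2) with $x=\pi/3$ and $x=5\pi/12$, the maximum being at $y=0$. As $z\to\infty$, two roots tend to $-1/3$ and the three sum to $9z-6$. This proves (i).

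Newton's identities show that $P_\nu$ is a real polynomial, and its leading term follows from the behaviour of the roots at infinity. On $[0,1]$,
$$P_\nu=2|\zeta_0|^\nu\cos(\nu\arg\zeta_0)+\zeta_2^\nu,$$
and a continuous branch of $\zeta_0$ moves from $-3$ to $1$. So $P_\nu$ alternates in sign at $\nu+1$ points, which locates its zeros. Consequently $|P_\nu|\ge P_\nu(1)=3$ on the unit circle, where therefore $|\zeta_0|^\nu\le|P_\nu|+2\le\frac53|P_\nu|$. ∎

For $|d|\le a$, let $\|f\|_\nu^2=\int f^2\gamma^\nu w_d$. Let $q_{\nu,d}$ be the orthonormal polynomial of degree $\nu$ for this inner product. Its zeros lie in $(0,1)$.

**Lemma A.2.** *For each $\varepsilon>0$ there are $c,C$ and $\varsigma\in(0,1)$, independent of $\nu$ and $d$, such that for all real polynomials $f$ of degree at most $\nu$:*

*(i) $|f(z)|\le Ce^{\varepsilon\nu}|\zeta_0(z)|^\nu\|f\|_\nu$ for all $z\in\mathbb C$;*

*(ii) $\sum_{l\ge0}\varsigma^l\,|\int r^lfw_d|\ge ce^{-\varepsilon\nu}\rho^{-\nu}\|f\|$;*

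*(iii) $|\int r^lq_{\nu,d}w_d|\le5$ for all $l\ge0$, and $|q_{\nu,d}(-1)|\ge ce^{-\varepsilon\nu}\rho^\nu$.*

*Proof.* It suffices to prove each claim with a fixed multiple of $\varepsilon$.

(i) Partition $[0,1]$ into finitely many intervals on which $\log|\zeta_0|$ oscillates by at most $\varepsilon$. Let $I$ be one on which $B=\max_{[0,1]}|f||\zeta_0|^{-\nu}$ is attained. By Markov's polynomial inequality, $|f|\ge\frac12\max_I|f|$ on a subinterval of length $c\nu^{-2}$. Its $w_d$-measure is at least $c\nu^{-C}$, so $\|f\|_\nu\ge c\nu^{-C}e^{-\varepsilon\nu}B$. The maximum principle for $f/\zeta_0^\nu$ on $\overline{\mathbb C}\setminus[0,1]$ gives $|f|\le B|\zeta_0|^\nu$ everywhere.

(ii) Choose $\varsigma$ so close to 1 that $\gamma(\varsigma r)\ge e^{-\varepsilon}\gamma(r)$ on $[0,1]$ and $|\zeta_0(z)|\le e^\varepsilon|\zeta_0(\varsigma z)|$ on $|z|=1/\varsigma$. Let $F(z)=f(z)\gamma(\varsigma z)^\nu$. By (i) and Lemma A.1(ii), $|F|\le Ce^{2\varepsilon\nu}\|f\|_\nu$ on that circle. Cauchy's bound for the Taylor coefficients of $F$ gives
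$$e^{-\varepsilon\nu}\|f\|_\nu^2\le\int Ffw_d\le Ce^{2\varepsilon\nu}\|f\|_\nu\sum_l\varsigma^l\Big|\int r^lfw_d\Big|.$$
Finally, $\|f\|\le\max_{|z|=1}|f|\le Ce^{\varepsilon\nu}\rho^\nu\|f\|_\nu$.

(iii) Let $g$ be the polynomial of degree below $\nu$ that interpolates $z^l\gamma^{-\nu}$ at the zeros of $P_\nu$. For $0\le r<1$, Hermite's formula and Lemma A.1 give
$$|r^l\gamma(r)^{-\nu}-g(r)|=\Big|\frac{P_\nu(r)}{2\pi i}\oint_{|z|=1}\frac{z^l\,dz}{\gamma(z)^\nu P_\nu(z)(z-r)}\Big|\le\frac{5\gamma(r)^{-\nu/2}}{1-r}.$$
By orthogonality, $\int r^lq_{\nu,d}w_d=\int(r^l\gamma^{-\nu}-g)q_{\nu,d}\gamma^\nu w_d$. Cauchy–Schwarz bounds this by $5\{\int w_d(1-r)^{-2}\}^{1/2}\le5$.

The monic orthogonal polynomial has minimal norm among monic polynomials, and $\|P_\nu\|_\nu\le3$. So the leading coefficient of $q_{\nu,d}$ is at least $9^\nu/3$. By (i), the function $\log(Ce^{\varepsilon\nu}|\zeta_0|^\nu/|q_{\nu,d}|)$ is non-negative and harmonic on $\overline{\mathbb C}\setminus[0,1]$. At infinity it is at most $\log(3C)+\varepsilon\nu$. By Harnack's inequality, its value at $-1$ is at most an absolute constant times this. ∎

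### A.2 The effect of the pre-sample values

Put $\chi(z)=z^{k+p_2}(z-1)^{2k}$ and $\beta^*_\varphi(z)=z^{p_1}\beta(1/z;\varphi)$. Fix $r_0\in(0,1)$ strictly larger than the moduli of all zeros of all $\beta^*_\varphi$, $\varphi\in\Phi$. Let $\|f\|_{\mathcal K}$ be the supremum of $|f|$ on $\mathcal K=[0,1]\cup\{|z|\le r_0\}$, and let
$$\mathcal N_d(f)=\sum_{l\ge0}(1+l)^a\Big|\int r^lfw_d\Big|.$$

**Lemma A.3.** *Let $T\ge3k+p$. Almost surely, for all $\tilde\vartheta\in\Theta$ and all real polynomials $f$ for which the products below have degree less than $T$,*
$$|(\chi f)'h_i|\le CM_i\|f\|_{\mathcal K},\tag{A.3}$$
$$|(\chi\beta^*_{\tilde\varphi}f)'h_i|\le CM_i\big\{\mathcal N_{\tilde d}(f)+\|\tilde\vartheta-\vartheta_0\|\,\|f\|_{\mathcal K}\big\}.\tag{A.4}$$

*Proof.* Write $h=h_i$, $d=d_0$, $\beta=\beta(\cdot;\varphi_0)$ and $\beta^*=\beta^*_{\varphi_0}$. Extend $h$ by $h_s=x_{is}-\mu_i$ for $s\le0$. Then $\Delta^dh_t=u_t^0$ for $1\le t\le T$, where $u^0$ solves the ARMA recursion with the in-sample innovations set to zero. These $T$ series converge almost surely along a common subsequence of cut-offs, so they may be differenced term by term. Solving the recursions gives $|h_t|\le CM_i(1+|t|)^a$ for $t\le3k+p$.

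Let $e_s=\beta(L)\Delta^{k+d}h_s$ and $s_0=k+p$. The coefficients of $\Delta^{k\pm d}$ are $O(j^{-a-5})$. Hence $|e_{s_0-l}|\le CM_i(1+l)^a$ for $l\ge0$, and the two filters may be composed. Also $e_s=\Delta^k\beta(L)u^0_s=0$ for $s_0<s\le T$. Therefore, for $t>s_0$,
$$\beta(L)\Delta^{2k}h_t=\Delta^{k-d}e_t=\sum_{l\ge0}\pi_{t-s_0+l}(d-k)\,e_{s_0-l}.$$
For $t=j+3k+p+1$, the left side is $(\chi\beta^*z^j)'h$. By (A.1) and linearity,
$$(\chi\beta^*f)'h=\frac{\sin\pi(d-k)}\pi\sum_{l\ge0}e_{s_0-l}\int r^lfw_d,\qquad\text{so}\qquad|(\chi\beta^*f)'h|\le CM_i\mathcal N_d(f).\tag{A.5}$$
Since $\sum_l(1+l)^ar^l\le C(1-r)^{-a-1}$, we have
$$\mathcal N_d(f)\le C\|f\|_{\mathcal K},\qquad|\mathcal N_d(f)-\mathcal N_{\tilde d}(f)|\le C|d-\tilde d|\,\|f\|_{\mathcal K}.\tag{A.6}$$

For (A.3), divide: $f=\beta^*f_1+f_2$ with $\deg f_2<p_1$. Hermite's formula on $|z|=r_0$ gives $\|f_2\|\le C\|f\|_{\mathcal K}$. Since $|\beta^*|\ge c$ for $|z|\ge r_0$, the maximum principle then gives $\|f_1\|_{\mathcal K}\le C\|f\|_{\mathcal K}$. Apply (A.5) and (A.6) to $f_1$, and note that $(\chi f_2)'h$ involves only $h_1,\dots,h_{3k+p}$.

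For (A.4), write $\beta^*_{\tilde\varphi}=\beta^*+(\beta^*_{\tilde\varphi}-\beta^*)$ and use (A.5), (A.6) and (A.3). ∎

For the lower bounds we use a special family of pasts. Given $g=(g_0,g_1,\dots)$ with generating function $g(z)$, set $\mu_i=0$, $u_{is}=\epsilon_{is}=0$ for $s\le0$, and $\sum_lx_{i,-l}z^l=z^k(z-1)^kg(z)$. Then $\eta_i=\mathcal H_dg$ and $h_i=-\Delta_+^{-d}\mathcal H_dg$, where $\Delta_+$ is the truncated difference operator and, by (A.1),
$$(\mathcal H_d)_{tl}=\pi_{t+l+2k}(-d-k)=-\frac{\sin\pi(d+k)}\pi\int r^{t-1+l}w_{-d}.\tag{A.7}$$

**Lemma A.4.** *Let $d$ range over a compact subinterval of $[\nabla_1,\nabla_2]$ without integers, and let $\varepsilon>0$. For each $d$ there is a linear map that assigns to every $h\in\mathbb R^T$ a past with response $h$ and $M_i\le Ce^{\varepsilon T}\rho^T\|h\|$.*

*Proof.* Apply Lemma A.2(ii) with $\nu=T$ and $\varepsilon/2$. The set $\{\mathcal H_dg:|g_l|\le\varsigma^l\text{ for all }l\}$ is compact and convex. By (A.7), its support function at $v$ is
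$$\frac{|\sin\pi d|}\pi\sum_l\varsigma^l\Big|\int r^lvw_{-d}\Big|\ge ce^{-\varepsilon T/2}\rho^{-T}\|v\|.$$
It therefore contains the ball of radius $ce^{-\varepsilon T/2}\rho^{-T}$. The corresponding pasts have $M_i\le C$. Choose one such past for each coordinate direction, extend linearly, and evaluate at $\eta=-\Delta_+^dh$. This costs only a factor $T^C$. ∎

We now measure how much of the past a filter lets through. Put $\Sigma_0=\Sigma(\vartheta_0)$ and
$$\xi_i=\Sigma_0^{-1/2}Qh_i,\qquad\kappa^2=N^{-1}\sum_i\|\xi_i\|^2,\qquad\bar M^2=N^{-1}\sum_iM_i^2.$$
The range of $Q'$ consists of the multiples of $q$ of degree less than $T$. With suprema taken over that range,
$$\|\xi_i\|=\sup_v\frac{|v'h_i|}{\|\Psi_0'v\|}\le T^C\sup_v\frac{|v'h_i|}{\|v\|}.\tag{A.8}$$

**Lemma A.5.** *(i) For the filter (4) with $\ell\ge2k+p_2$ and degree below $T$, $\kappa\le T^C\bar Me^{-c\ell}$.*

*(ii) Let $1<\rho_1<\rho$ and $r_1=(1+r_0)/2$. There are $k$ and $\theta>0$ such that, for large $T$, $\nu=\lfloor(1-2\theta)T\rfloor$ and every $\tilde\vartheta\in\Theta$, the filter $q=\chi\beta^*_{\tilde\varphi}q_{\nu,\tilde d}$ has $n\ge\theta T$ and*
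$$\kappa^2\le C\bar M^2\big\{\rho_1^{-2T}+r_1^{T/2}\|\tilde\vartheta-\vartheta_0\|^2\big\}.$$

*Proof.* (i) Write $v=\chi f$ and $B=\max_{|z|=1}|f|$. Division by $z-1$ is partial summation, so $B\le T^C\|v\|$. The polynomial $f$ vanishes to order at least $\ell'=\ell-k-p_2$ at each $a_j=1-2^{-j}$, $0\le j\le j_0$. By the Schwarz lemma, $|f|\le r_0^{\ell'}B$ on $|z|\le r_0$.

Let $R=1+2^{-j_0}$. On $|z|=R$ we have $|f|\le R^TB\le e^{\ell/2}B$. Given $r\in[0,1]$, take the largest $a_j\le r$. The Blaschke factor of the disc $|z|<R$ with zero $a_j$ satisfies
$$\frac{R(r-a_j)}{R^2-ra_j}\le\frac{r-a_j}{R-a_j}\le\frac12.$$
So $|f(r)|\le2^{-\ell'}e^{\ell/2}B$. Since $e^{1/2}<2$, the claim follows from (A.3) and (A.8).

(ii) Fix a small $\varepsilon>0$. Choose $k$ so that $\lambda=2(a+2)/(k-a)$ satisfies $3^\lambda\le e^\varepsilon$. Choose $\omega_0>0$ with $\cos(\omega_0/2)=e^{-\varepsilon}$, and let $\mathcal C=\{-e^{i\omega}:|\omega|\le\omega_0\}$. Write $\|f\|_*$ for the sum of the absolute coefficients of $f$. By the Bernstein–Walsh inequality and Cauchy's bound on $|z|=2$, there is $C_0=C_0(\omega_0)$ such that $\|f\|_*\le2C_0^n\max_{\mathcal C}|f|$ whenever $\deg f<n$. Choose $\theta\le1/8$ with $\max(C_0,\rho)^{2\theta}\le e^\varepsilon$. For large $T$, we then have $\theta T\le n\le2\theta T$ and $\nu\ge T/2$.

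Write $g=q_{\nu,\tilde d}$. We need three bounds.

First, Cauchy–Schwarz and $\gamma\ge1/9$ give $|\int r^lgw_{\tilde d}|\le C3^\nu(1+l)^{-(k-a)/2}$. Take the geometric mean of this bound, with weight $\lambda$, and the bound 5 of Lemma A.2(iii). The result is at most $Ce^{\varepsilon T}(1+l)^{-a-2}$, so
$$\mathcal N_{\tilde d}(g)\le Ce^{\varepsilon T}\le Ce^{3\varepsilon T}\rho^{-T}|g(-1)|.$$

Secondly, $\|g\|_{\mathcal K}\le Cr_1^\nu|g(-1)|$. On $|z|\le r_0$ this holds because $|z-x|\le r_1(1+x)$ for each zero $x\in(0,1)$. On $[0,1]$ it follows from Lemma A.2(i) and (iii), since $3e^{2\varepsilon}/\rho\le1/2$.

Thirdly, let $v=qf$ with $\deg f<n$. On $\mathcal C$ we have $|\chi\beta^*_{\tilde\varphi}|\ge c$, and $|z-x|\ge(1+x)e^{-\varepsilon}$ for each zero $x$ of $g$. Hence
$$T^{1/2}\|v\|\ge\max_{\mathcal C}|v|\ge ce^{-2\varepsilon T}|g(-1)|\,\|f\|_*.$$

Multiplication by $z$ increases neither $\mathcal N_{\tilde d}$ nor $\|\cdot\|_{\mathcal K}$. Applying (A.4) to $gf$ therefore gives
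$$|v'h_i|\le CM_iT^{1/2}e^{2\varepsilon T}\big\{e^{3\varepsilon T}\rho^{-T}+r_1^{T/2}\|\tilde\vartheta-\vartheta_0\|\big\}\|v\|.$$
Now use (A.8), with $\varepsilon$ chosen small enough at the outset. ∎

### A.3 The objective function and its derivatives

Let $\mathsf L$ be the $T\times T$ lag matrix, and let $\mathcal T(f)$ be the $T\times T$ Toeplitz matrix with symbol $f$. Put $|B|_r=\{T^{-1}\operatorname{tr}(B'B)^{r/2}\}^{1/r}$. These norms satisfy Hölder's inequality. Moreover, $|\mathcal T(f)|_r\le\|f\|_{L^r}$ for $r\ge1$, where $L^r$ refers to $d\lambda/2\pi$ (Avram, 1988).

Call a sequence of subspaces $\mathcal V\subset\mathbb R^T$, with orthogonal projections $\Pi$, *almost invariant* if
$$\dim(\mathcal V+\mathsf L\mathcal V)-\dim\mathcal V=\operatorname{rank}\{(I-\Pi)\mathsf L\Pi\}$$
is bounded. The definition is unchanged if $\mathsf L'$ replaces $\mathsf L$. Indeed, $\mathsf L$ differs by rank one from the cyclic shift $Z$, and $\dim(\mathcal V+Z\mathcal V)=\dim(\mathcal V+Z'\mathcal V)$. It follows that $\Pi\mathsf L-\mathsf L\Pi$ has bounded rank. It also follows that invertible triangular Toeplitz matrices preserve almost invariance, since they commute with $\mathsf L$ or with $\mathsf L'$.

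**Lemma A.6.** *Let $\mathcal V$ be almost invariant with $\dim\mathcal V\ge\theta T$, $\theta>0$. Let $f\in L^2$ be real, even and nonzero almost everywhere. Then $\liminf|\Pi\mathcal T(f)\Pi|_2>0$.*

*Proof.* Put $k_T(\lambda)=T^{-1}\sum_{s,t}\Pi_{st}e^{i(s-t)\lambda}$. It takes values in $[0,1]$ and has mean at least $\theta$. If $f$ is a trigonometric polynomial, $\Pi\mathcal T(f)\Pi\mathcal T(f)-\Pi\mathcal T(f^2)$ has bounded rank and norm. Taking traces,
$$|\Pi\mathcal T(f)\Pi|_2^2=\frac1{2\pi}\int_{-\pi}^\pi f^2k_T\,d\lambda+o(1).$$
The square roots of the two main terms are seminorms bounded by $\|f\|_{L^2}$, so the relation extends to $f\in L^2$. Choose $c>0$ so that $\{|f|<c\}$ has normalised measure at most $\theta/2$. The integral term is then at least $c^2\theta/2$. ∎

**Lemma A.7.** *Let $T\to\infty$ along any sequence of models (2) satisfying Assumptions 2.1 and 2.2, with arbitrary $N$ and with non-random $h_i$ and $q$. If $n\ge\theta T$ and $\kappa\le1$, then*
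$$\hat\vartheta_q-\vartheta_0=O_P\big((NT)^{-1/2}+\kappa^2\big).$$
*If also $n/T\to1$ and $\kappa=O((NT)^{-1})$, then conclusions (i) and (ii) of Theorem 2.1 hold.*

*Proof.* By passing to subsequences, we may assume that $\vartheta_0\to\vartheta_*\in\Theta_0$.

*Step 1: basic bounds.* The matrix $U=\Psi_0'Q'\Sigma_0^{-1/2}$ has orthonormal columns. Its range, with projection $\Pi=UU'$, is almost invariant, because $\mathsf L$ maps each column of $Q'$ but the last to the next. Put
$$W=\Psi_0^{-1}\Psi(\vartheta),\qquad S=U'WW'U,\qquad D=(\det S)^{1/n},\qquad y_i=U'\epsilon_i+\xi_i.$$
Write $\overline{\operatorname{tr}}=n^{-1}\operatorname{tr}$ and $\langle B\rangle=(Nn)^{-1}\sum_iy_i'By_i$. Up to a constant factor, the objective in (3) is $\mathcal L=D\langle S^{-1}\rangle$. For symmetric $B$, the variance formula for quadratic forms gives
$$\big\{E(\langle B\rangle-\overline{\operatorname{tr}}B)^2\big\}^{1/2}\le C(NT)^{-1/2}|B|_2+CT^{-1}\|B\|(\kappa N^{-1/2}+\kappa^2).\tag{A.9}$$
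The second term bounds the entire contribution of the $\xi_i$.

For a multi-index $j\ne0$, let $\Gamma_j=\Psi^{-1}\partial^j(\Psi\Psi')\Psi'^{-1}$. It is a sum of products of triangular Toeplitz matrices. Their symbols are polynomials in $\log(1-z)$ with coefficients analytic beyond the unit disc, or conjugates of these. Hence, uniformly on $\Theta$, $\|\Gamma_j\|\le C\log^{|j|}T$ and $|\Gamma_j|_r\le C$ for each finite $r$. At $\vartheta_0$, the first-order matrices are $\Gamma_j=\mathcal T(b_j)$.

Since $U_\vartheta=W'US^{-1/2}$ has orthonormal columns,
$$\partial^jS=S^{1/2}G_jS^{1/2},\qquad G_j=U_\vartheta'\Gamma_jU_\vartheta,\tag{A.10}$$
where $G_j$ obeys the same bounds as $\Gamma_j$. This has three consequences.

(a) Derivatives of $\log D$ are sums of normalised traces of products of the $G_j$, and $D(\vartheta_0)=1$. So $\log D$ and its derivatives are bounded on $\Theta$.

(b) Along a line segment, $|\partial\operatorname{tr}(\log S)^2|=2|\operatorname{tr}(G\log S)|\le C\sqrt T\|\log S\|_F$, where $G$ is the directional version of (A.10). Since $S(\vartheta_0)=I$, we get $|\log S|_2\le C$ on $\Theta$.

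(c) For $\tau\ge0$, the matrix $(S+\tau I)^{-1/2}S^{1/2}$ is a contraction. Hence $\|\partial^j(S+\tau I)^{-1}\|\le C\|(S+\tau I)^{-1}\|\log^{|j|}T$.

*Step 2: consistency.* Fix $\tau>0$. Combine (c) and (A.9) with Sobolev's inequality, $\sup_\Theta f^2\le C\sum_{|j|\le p+1}\int_\Theta(\partial^jf)^2$. This gives, uniformly on $\Theta$,
$$\mathcal L\ge D\langle(S+\tau I)^{-1}\rangle=D\,\overline{\operatorname{tr}}(S+\tau I)^{-1}+o_P(1).$$
Also $\mathcal L(\vartheta_0)=1+o_P(1)$. So it suffices to find, for each $\delta>0$, a $\tau>0$ with
$$\liminf_T\ \inf_{\|\vartheta-\vartheta_0\|\ge\delta}D\,\overline{\operatorname{tr}}(S+\tau I)^{-1}>1.$$

Suppose there is none. Then along a subsequence there are $\tau_T\to0$ and $\vartheta_T\to\bar\vartheta\ne\vartheta_*$ at which $D\,\overline{\operatorname{tr}}(S+\tau_TI)^{-1}\le1+o(1)$. By (b), along a further subsequence the empirical distribution of the log-eigenvalues of $S$ converges, together with its mean, to the law of some $X$. For each fixed $\tau>0$ we obtain $e^{EX}E(e^X+\tau)^{-1}\le1$. Thus $e^{EX}Ee^{-X}\le1$, and Jensen's inequality forces $X$ to be a constant, say $\log c_*$.

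Call a sequence of matrices *negligible* if it is the sum of one of rank $o(T)$ and one of norm $o(1)$. We have shown that $\Pi(WW'-c_*I)\Pi$ is negligible. Multiply on the left by $F=(I-\mathsf L)^k$ and on the right by $F'$. Since $F\Pi-\Pi F$ has bounded rank,
$$\Pi\{(FW)(FW)'-c_*FF'\}\Pi$$
is negligible. The coefficient sequence of the triangular Toeplitz matrix $FW$ converges in the norm of absolutely summable sequences, because $k>\nabla_2-\nabla_1+1$. So the displayed matrix has bounded norm, and being negligible it tends to zero in $|\cdot|_2$. For the same reason, it differs by $o(1)$ in $|\cdot|_2$ from $\Pi\mathcal T(f)\Pi$, where
$$f=|1-z|^{2k}\big\{|\psi(z;\bar\vartheta)/\psi(z;\vartheta_*)|^2-c_*\big\},\qquad z=e^{i\lambda}.$$
This function is real analytic on $(0,2\pi)$, so Lemma A.6 implies $f\equiv0$. Letting $z\to1$ gives $\bar d=d_*$. The ratio of the two ARMA transfer functions is then analytic and zero-free on the closed disc, has constant modulus on the circle, and equals 1 at the origin. Hence it is identically 1, which contradicts Assumption 2.2.

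*Step 3: rate.* Work on a ball in $\Theta$ about $\vartheta_0$ of fixed radius at most $1/8$. From $S^{-1}\le U'(WW')^{-1}U$ we obtain
$$\|S^{-1}\|\le\|W^{-1}\|^2\le CT^{1/4},\qquad|S^{-1}|_2\le|W^{-1}|_4^2\le C.$$
Let $\bar{\mathcal L}=D\,\overline{\operatorname{tr}}S^{-1}$. By (A.10), (a) and Hölder's inequality, each derivative of $\bar{\mathcal L}$ is bounded on the ball. By (c), (A.9) and Sobolev's inequality, each derivative of $\mathcal L-\bar{\mathcal L}$ is uniformly $o_P(1)$ there. Hence, for any consistent $\vartheta^\dagger$,
$$\partial^j\mathcal L(\vartheta^\dagger)=\partial^j\bar{\mathcal L}(\vartheta_0)+o_P(1).\tag{A.11}$$

For a unit vector $v\in\mathbb R^{p+1}$, put $G=U'\mathcal T(v'b)U$. Direct differentiation shows that the Hessian $J$ of $\bar{\mathcal L}$ at $\vartheta_0$ satisfies
$$v'Jv=\overline{\operatorname{tr}}\,G^2-(\overline{\operatorname{tr}}\,G)^2=\frac Tn\,\big|\Pi\,\mathcal T(v'b-\overline{\operatorname{tr}}\,G)\,\Pi\big|_2^2.$$
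For any sequence of unit vectors, the symbol on the right has an $L^2$-convergent subsequence. The limit is real analytic on $(0,2\pi)$. It is not identically zero, because $b$ has mean zero and $A$ is nonsingular. By Lemma A.6, $J^{-1}$ is bounded.

Next, $v'\partial\mathcal L(\vartheta_0)=-\langle G-(\overline{\operatorname{tr}}\,G)I\rangle$, and the matrix in brackets has trace zero. So (A.9) gives $\partial\mathcal L(\vartheta_0)=O_P((NT)^{-1/2}+\kappa^2)$. The first-order condition and (A.11) now give the first claim.

*Step 4: distribution and bias.* Let $n/T\to1$ and $\kappa=O((NT)^{-1})$. By (A.9), the $\xi_i$ change the gradient and Hessian at $\vartheta_0$ by $o_P((NT)^{-1})$, while $s$ and $H-J$ are $O((NT)^{-1/2})$ in root mean square. With $\delta=\hat\vartheta_q-\vartheta_0$, Taylor's theorem and (A.11) give
$$0=s+H\delta+\tfrac12J^{(3)}[\delta,\delta]+o_P((NT)^{-1}).$$
Solving for $\delta$ gives $\delta=Y+o_P((NT)^{-1})$. The oracle is the special case $Q=I$, $\mu_i=0$, $h_i=0$, and we mark its quantities by $\circ$.

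With $h_i=0$, the derivative $\partial^j\mathcal L(\vartheta_0)$ equals $(Nn)^{-1}\sum_i\epsilon_i'R_j\epsilon_i$, where $R_j=U\partial^j(DS^{-1})U'$. By (A.10), $R_j$ is a fixed polynomial in $\Pi$, the matrices $\Pi\Gamma_{j'}\Pi$ and normalised traces of their products. Since $|I-\Pi|_r\to0$ for each finite $r$, Hölder's inequality gives $|R_j-R_j^\circ|_2\to0$.

Thus $J-J^\circ$ and $J^{(3)}-J^{(3)\circ}$ tend to zero. By the variance formula for quadratic forms, $s-s^\circ$ and $(H-J)-(H^\circ-J^\circ)$ are $o((NT)^{-1/2})$ in root mean square. Since $Es=Es^\circ=0$ exactly, Cauchy–Schwarz gives $E(Y-Y^\circ)=o((NT)^{-1})$.

Finally, let $\hat b_l$ be the Fourier coefficients of $b$, so that $\hat b_0=0$ and $\sum_{l\ge1}\hat b_l\hat b_l'=A$. Then $J^\circ-2A\to0$ and
$$s^\circ=-\frac2{NT}\sum_{i=1}^N\sum_{t=1}^T\epsilon_{it}\sum_{l=1}^{t-1}\hat b_l\epsilon_{i,t-l}.$$
Truncate the inner sum at a fixed lag $l_0$. The summands are then finitely dependent martingale differences with bounded fourth moments, so the martingale central limit theorem applies. The omitted part of $\sqrt{NT}s^\circ$ has variance $O(1/l_0)$. Hence $\sqrt{NT}(4A)^{-1/2}s^\circ\xrightarrow{D}N(0,I)$, which proves conclusion (i). ∎

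### A.4 Proof of the main results

Lemma A.7 holds along every sequence, so its conclusions are uniform. We may therefore apply it conditionally on the pasts, and on any other variables that are independent of the innovations in use. By Markov's inequality, $\bar M\le CM$ with probability arbitrarily close to one.

**Proof of Theorem 2.1.** The filter (4) has degree $\ell(j_0+2)=o(T)$. On the event $\bar M\le CM$, Lemma A.5(i) gives $\kappa\le T^CMe^{-c\ell}=o((NT)^{-1})$. Apply Lemma A.7. ∎

**Proof of Theorem 2.2.** *Upper bound.* We may assume that $T$ is large, since $\Theta$ is bounded. Fix an integer $R$ with $r_1^{R/2}\le\rho^{-2}$, and suppose first that $N\ge R$. Split the units into $R$ groups of nearly equal size. Start from any $\tilde\vartheta^{(0)}\in\Theta$. Let $\tilde\vartheta^{(j)}$ be the estimator (3) computed from group $j$, using the filter of Lemma A.5(ii) at $\tilde\vartheta^{(j-1)}$.

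Condition on all pasts and on the earlier groups. By Lemmas A.5(ii) and A.7, with probability at least $0.9$ the errors $\delta_j=\|\tilde\vartheta^{(j)}-\vartheta_0\|$ satisfy
$$\delta_j\le C\big\{(NT)^{-1/2}+\rho_1^{-2T}+r_1^{T/2}\delta_{j-1}\big\},\qquad j=1,\dots,R.$$
Here we used $\delta_{j-1}^2\le C\delta_{j-1}$. Iterating gives $\delta_R\le C\{(NT)^{-1/2}+\rho_1^{-2T}\}$. If $N<R$, one step with all units suffices, because then $r_1^{T/2}\le C(NT)^{-1/2}$.

*Identified set.* IID copies of an admissible single series form an admissible panel. Two models with the same law of the data cannot be distinguished, so
$$D_T\le2r_{N,T}\qquad\text{for all }N.\tag{A.12}$$
Letting $N\to\infty$ gives the upper bound on $D_T$.

For the lower bound, fix $\vartheta_0\in\operatorname{int}\Theta_0$ with $d_0\notin\mathbb Z$. Let $\Psi_1$ correspond to $(d_0+\delta,\varphi_0)$, with $\delta>0$ small. Split $\Psi_1\Psi_1'-\Psi_0\Psi_0'=B_+-B_-$ into its positive and negative parts, so that $\operatorname{tr}B_\pm\le T^C\delta$. Take standard Gaussian innovations. Use Lemma A.4 to construct a past with response $N(0,B_+)$ under $d_0$, and one with response $N(0,B_-)$ under $d_0+\delta$. The data have the same law in both models, since
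$$\Psi_0\Psi_0'+B_+=\Psi_1\Psi_1'+B_-.$$
In both, $EM_i^2\le T^Ce^{2\varepsilon T}\rho^{2T}\delta$. Choose $\varepsilon$ with $e^\varepsilon\rho<\rho_2$. Then both models are admissible for $\delta=c\rho_2^{-2T}$. This bounds $D_T$ from below and, by (A.12), also $r_{N,T}$.

*Parametric lower bound.* With zero pasts and Gaussian innovations, the Kullback–Leibler divergence between the panels at $d_0+\delta$ and $d_0$ is
$$\tfrac N2\big(\|\Psi_0^{-1}\Psi_1\|_F^2-T\big)\le\tfrac{NT}2\sum_{j\ge1}\pi_j(\delta)^2\le CNT\delta^2.$$
For $\delta=c(NT)^{-1/2}$, Pinsker's inequality makes the total variation distance less than $0.8$. Hence $r_{N,T}\ge\delta/2$. ∎

**Proof of Theorem 2.3.** We use the past to hide a fixed fraction of the information. Let $v$ be the first column of $A^{-1}$, so that $v_1=v'Av=(A^{-1})_{11}$. Put $\delta=(NT)^{-1/2}$ and $\vartheta_1=\vartheta_0+\delta v$. Let $\nu=\lceil\theta T\rceil$, with $\theta\in(0,1/2)$ so small that $\rho^{6\nu}\le N^{1/4}$ for large $T$.

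Use the pasts of (A.7) with $g\in\mathbb R^\nu$. Their responses are $K_dg$, where $K_d=-\Delta_+^{-d}\mathcal H_d$ is now $T\times\nu$. Consider the first $\nu$ rows of $\mathcal H_{d_0}$. By (A.7), Lemma A.2(i) and $\gamma\le1$,
$$\|g\|\,\|\mathcal H_{d_0}g\|\ge c\int g^2w_{-d_0}\ge c\rho^{-3\nu}\|g\|^2.\tag{A.13}$$
The matrix $\mathsf L'$ maps each column of $\mathcal H_{d_0}$ but the last to the next, apart from the final coordinate. So the range of $\Psi_0^{-1}K_{d_0}$ is almost invariant, and it has dimension $\nu$. Let $\Pi$ be its projection.

Put $B=\delta\,\mathcal T(v'b)$, and split $\Pi B\Pi=B_+-B_-$ into its positive and negative parts. Both have range within that of $\Pi$. By (A.13), there are centred Gaussian vectors $g^\pm$ such that
$$\Psi_0^{-1}K_{d_0}g^\pm\sim N(0,B_\pm),\qquad E\|g^\pm\|^2\le T^C\rho^{6\nu}\delta\le T^CN^{-1/4}.$$
Model 0 has parameter $\vartheta_0$ and IID pasts generated by $g^+$. Model 1 has parameter $\vartheta_1$ and IID pasts generated by $g^-$. Both have standard Gaussian innovations. They are admissible for large $T$, since $M_i\le T^C\|g^\pm\|$ and $N$ grows exponentially.

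The covariance of $\Psi_0^{-1}x_i$ is $I+B_+$ in model 0. In model 1, Taylor expansion of $\Psi(\vartheta_1)$ and $K_{d_1}$ shows that it is $I+B+B_-+R$, where
$$\|R\|_F\le T^C(\delta^2+\delta N^{-1/4})=o(N^{-1/2}).$$
Both covariances tend to $I$ in spectral norm, and they differ by $B-\Pi B\Pi+R$. The Kullback–Leibler divergence between the two panels is therefore
$$\frac N4\big(\|B\|_F^2-\|\Pi B\Pi\|_F^2\big)+o(1)=\frac14|\mathcal T(v'b)|_2^2-\frac14|\Pi\mathcal T(v'b)\Pi|_2^2+o(1).$$
The first term tends to $v'Av/2=v_1/2$. By Lemma A.6, the divergence is eventually at most $v_1/2-c'$ for some $c'>0$.

By hypothesis, $\sqrt{NT}(\tilde d-d_0)$ tends to $N(0,V)$ in model 0 and to $N(v_1,V)$ in model 1. Divergence cannot increase under a transformation of the data, and it is lower semicontinuous under weak convergence. Hence $v_1^2/(2V)\le v_1/2-c'$, which gives $V\ge(1+c)(A^{-1})_{11}$. ∎
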